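# A Kakutani theorem for Poisson races and saturated Matérn type II point patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points arrive in a measurable space as a time-homogeneous Poisson process. An observer learns where, but not when, the first arrival occurs in each of countably many sets of finite positive intensity. We assume that no point belongs to more than $\Delta$ of the sets. We prove that the squared Hellinger distance between the laws of the observation under two intensities is comparable to the sum of the marginal squared Hellinger distances, truncated at one, with constants depending only on $\Delta$. For equivalent intensities, the laws are equivalent if the sum converges and singular otherwise. Disjoint sets give Kakutani's theorem. As an application, consider saturated Matérn type II patterns in dimension $d\ge2$ whose intensity functions vary by a bounded factor over unit distances. Two such patterns have equivalent laws exactly when the logarithm of the intensity ratio has finite nonlocal Dirichlet energy. The same criterion holds for ordinary Matérn type II patterns if the intensities also grow faster than logarithmically.

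**Keywords:** Poisson process, exponential race, Kakutani dichotomy, Rényi divergence, Hellinger distance, Matérn hard-core process, dead leaves model, Dirichlet energy

## 1 Introduction

Many random structures are built by letting Poisson points compete and keeping those that arrive first. Examples include Matérn hard-core patterns [13], the dead leaves model [14], Luce's choice model [10], exponential races in simulation [12], and the Poisson functional representation and matching lemma of information theory [8, 9]. The arrival times are discarded in all of them. It is natural to ask how much information about the intensity survives.

For a fully observed Poisson pattern the answer is known [1, 20]. Leskelä [7] proves on arbitrary measurable spaces that the Poisson laws with sigma-finite intensities $\lambda,\mu$ satisfy
$$H^2(P_\lambda,P_\mu)=1-e^{-H^2(\lambda,\mu)},$$
and that $P_\lambda\ll P_\mu$ if and only if $\lambda\ll\mu$ and $H(\lambda,\mu)<\infty$. He asks for analogues for derived models, Matérn patterns among them, and names the loss of information as the obstacle. Generating functionals of Matérn patterns are studied in [17], and likelihoods augmented by the hidden arrival times in [3, 18]. We know of no earlier published criterion for their equivalence on an unbounded space.

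The first arrival in a set $B$ has location law $\lambda(\cdot\mid B)$. For disjoint sets these locations are independent, and Kakutani's theorem [4] applies. For overlapping sets, Finner's inequality [2] still bounds the joint divergence from below by the marginal ones.

The difficulty is the upper bound. Multiplying $\lambda$ by a slowly varying function barely changes any single competition. It can nevertheless make the laws of the hidden winning times singular, so data processing gives nothing. One must show that a long sequence of overlapping competitions cannot be used to compare intensities at distant places.

### 1.1 Main contributions

Suppose that each point lies in at most $\Delta$ sets. Theorem 3.1 shows that the dependence between the winners changes the Hellinger distance by at most a factor depending on $\Delta$. It gives the analogous result for Rényi divergences of order at most one when the intensity ratio has small oscillation on each set. Theorem 3.2 characterises absolute continuity. The Hellinger bounds and this characterisation need no topology and no regularity of the intensities. Both fail without a bound on the overlap.

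The theorems also cover longer observations, in which all arrivals in a set are listed until a subset of comparable mass is hit. This yields a Dirichlet energy criterion for saturated Matérn type II patterns with locally comparable intensities in dimension $d\ge2$ (Theorem 4.3). We also obtain a dichotomy for rankings of exponential clocks on any graph of bounded degree (Theorem 4.1).

The main step changes the hidden clocks while preserving every observed comparison. The update rule is modelled on Lamport's logical clocks [5]. Applying a global symmetry slowly in space is the idea of Mermin and Wagner [15], developed for hard constraints by Richthammer [19] and by Miłoś and Peled [16]. Here the first-order cost cancels by a symmetry of the race, and the remainder is bounded uniformly over all intensities.

### 1.2 Outline

Section 2 fixes notation. Section 3 states the general theorems, and Section 4 applies them. Section 5 contains the proofs, and Section 6 lists what remains open.

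## 2 Preliminaries

### 2.1 Divergences

For probability measures $P,Q$ with densities $p,q$, let
$$H^2(P,Q)=\tfrac12\int(\sqrt p-\sqrt q)^2,\qquad R_\alpha(P\|Q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\quad(0<\alpha<1).$$
The Kullback–Leibler divergence $\mathrm{KL}=R_1$ is the increasing limit of $R_\alpha$ as $\alpha\uparrow1$.

Rényi divergences decrease under measurable maps, add over products, and converge along increasing sigma-algebras [21]. We also use
$$R_{1/2}=-2\log(1-H^2)\ge2H^2,\qquad R_\alpha\ge\alpha R_{1/2}\quad(0<\alpha\le1),\tag{2.1}$$
and the fact that $H^2$ is at most the total variation distance.

### 2.2 Poisson arrivals

Let $\lambda$ be a sigma-finite measure on a measurable space $S$. Let $\Pi$ be a Poisson process on $S\times(0,\infty)$ with intensity $\lambda(dx)\,dt$. Its points $(x,t)$ are called *arrivals*. Their times are almost surely distinct, so events about the locations of successive arrivals can be expressed through counts. No regularity of $S$ is needed.

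The Mecke formula [6, Theorem 4.4] states that, for $F\ge0$,
$$E\sum_{\substack{p_1,\dots,p_n\in\Pi\\ \text{distinct}}}F(p_1,\dots,p_n,\Pi)=\int E\,F\Big(p_1,\dots,p_n,\Pi+\sum_j\delta_{p_j}\Big)\prod_j(\lambda\otimes dt)(dp_j).$$

Finner's inequality [2] concerns functions $F_1,\dots,F_n\ge0$ of finitely many independent random elements. If each element is used by at most $\Delta$ of the functions, then $E\prod_iF_i\le\prod_i(EF_i^\Delta)^{1/\Delta}$.

### 2.3 Poisson races

A *race* is a countable family of measurable *windows* $B_i$ with measurable *targets* $A_i\subset B_i$. We take $S=\bigcup_iB_i$. We compare two intensities $\lambda,\mu$ under the standing assumptions
$$\sum_i1_{B_i}\le\Delta,\tag{2.2}$$
$$0<\lambda(B_i)\le K\lambda(A_i)<\infty,\qquad 0<\mu(B_i)\le K\mu(A_i)<\infty,\tag{2.3}$$
where $\Delta,K\ge1$ are constants. A window may meet infinitely many other windows.

Let $\sigma_i$ be the time of the first arrival in $A_i$. Window $i$ is *open* at times $t\le\sigma_i$. Its *list* $L_i$ consists of the arrivals in $B_i$ while it is open, in chronological order. The *record* gives the sequence of locations in each list, without the times. Its law is denoted by $Q_\lambda$.

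The basic case is $A_i=B_i$ and $K=1$. The record is then the location of the first arrival in each window, and (2.3) only says that the windows have finite positive mass.

Write $\lambda_i=\lambda(\cdot\mid B_i)$ and $\mu_i=\mu(\cdot\mid B_i)$, and set
$$\mathcal H=\sum_iH^2(\lambda_i,\mu_i).$$

## 3 Information divergences of Poisson races

### 3.1 Divergences and distances

**Theorem 3.1.** *Assume (2.2) and (2.3).*

*(a) For $0<\alpha\le1$, we have $R_\alpha(Q_\lambda\|Q_\mu)\ge\Delta^{-1}\sum_iR_\alpha(\lambda_i\|\mu_i)$.*

*(b) There is a constant $C$, depending only on $\Delta$ and $K$, such that*
$$1-e^{-\mathcal H/\Delta}\le H^2(Q_\lambda,Q_\mu)\le C\,\mathcal H.$$

*(c) Suppose that $d\mu=e^\theta d\lambda$, where $|\theta(x)-\theta(y)|\le(288K\Delta(\Delta+2))^{-1}$ whenever $x,y$ share a window. Then, for $0<\alpha\le1$ and an absolute constant $C_0$,*
$$\frac{2\alpha}{\Delta}\mathcal H\le R_\alpha(Q_\lambda\|Q_\mu)\le C_0K^3\Delta^4\,\mathcal H.$$

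*Proof.* Sections 5.1–5.3. ∎

### 3.2 Absolute continuity

A race may also have a *deadline* $t_*\in(0,\infty]$, in which case window $i$ closes at time $\min(\sigma_i,t_*)$. Denote the law of the resulting record by $Q^{t_*}_\lambda$.

**Theorem 3.2.** *Assume (2.2) and (2.3). Let $t_*=\infty$ or, more generally, assume*
$$\sum_i\big(e^{-t_*\lambda(A_i)}+e^{-t_*\mu(A_i)}\big)<\infty.\tag{3.1}$$
*Then $Q^{t_*}_\lambda\ll Q^{t_*}_\mu$ if and only if $\lambda\ll\mu$ and $\mathcal H<\infty$. If $\mathcal H=\infty$, the two laws are singular. In particular, for equivalent intensities the laws are either equivalent or singular.*

*Proof.* Section 5.4. ∎

In the following examples, $S$ is the vertex set of a graph, and the edges serve as both windows and targets. The first arrival times $T_v$ are independent exponential variables with rates $\lambda_v$.

**Remark 3.3 (Local dependence alone is not enough).** On the path $\{1,2,\dots\}$, take $\lambda_v=1$ and $\mu_v=\exp(v^{-1/2})$. The records have equivalent laws by Theorem 3.2.

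Now observe the ratios $T_v/T_{v+1}$ instead. Each depends on one window, and their marginal squared Hellinger distances are summable. However, $n^{-1}\sum_{v\le n}T_v\to1$ under both laws, so the ratios determine all the $T_v$. Their joint laws are therefore singular by Kakutani's theorem.

**Remark 3.4 (The overlap must be bounded).** Join two complete graphs of size $n$ by $m$ disjoint edges. Let $\lambda\equiv1$, and let $\mu$ equal $1$ on one clique and $1+m^{-3/4}$ on the other. Then $\mathcal H=O(m^{-1/2})$.

For $n$ large, the ranks within the cliques reveal the normalised clocks (rate times arrival time) of the $2m$ endpoints to any desired accuracy. Under $\lambda$, every joining edge agrees with the order of these normalised clocks. Under $\mu$, about $m^{1/4}/4$ edges disagree. A disjoint union over $m=4^k$, with $n$ growing fast enough, thus has singular laws although $\mathcal H<\infty$.

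**Remark 3.5 (Part (c) needs some restriction).** On a path with $n$ vertices, let $\lambda_v=(n\cdot n!)^v$ and $\mu\equiv1$. The event $T_1>\dots>T_n$ has probability at least $1-1/n!$ under $\lambda$ and probability $1/n!$ under $\mu$. Hence $R_{1/2}\ge\log(n!/4)$, whereas $\mathcal H\le n$.

## 4 Applications

### 4.1 Local rankings

Give the vertices of a countable graph independent exponential clocks with positive rates $\lambda_v$. The *local ranking* reports, for each edge, which endpoint rings first.

**Theorem 4.1.** *On a graph of bounded degree, the local rankings for arbitrary positive rates $\lambda,\mu$ have equivalent laws if*
$$\sum_u\sum_{v\sim u}\left(\sqrt{\frac{\lambda_u}{\lambda_u+\lambda_v}}-\sqrt{\frac{\mu_u}{\mu_u+\mu_v}}\right)^2<\infty,$$
*and singular laws otherwise.*

*Proof.* Apply Theorem 3.2 with the edges as windows and targets. ∎

**Corollary 4.2.** *An infinite connected graph of bounded degree is recurrent if and only if some rates $\mu_v\to\infty$ give a local ranking equivalent to that of constant rates.*

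*Proof.* For $\lambda\equiv1$ and $\theta=\log\mu$, the criterion is equivalent to finiteness of the energy $\sum_{u\sim v}(\theta_u-\theta_v)^2$. Recurrence means that for every finite set there are finitely supported functions with values in $[0,1]$, equal to one on that set, of arbitrarily small energy [11].

In the recurrent case, choose such functions $h_n$ along an exhaustion, with energy at most $4^{-n}$, and put $\theta=\sum_n(1-h_n)$. Conversely, if $\theta\to\infty$ has finite energy, then the functions $\min\{1,(2-\theta/n)_+\}$ show recurrence. ∎

### 4.2 Matérn point patterns

Let $\lambda(dx)=f(x)\,dx$ on $\mathbb R^d$. Retain an arrival if there is no earlier arrival within distance one of it. The retained locations form the *saturated Matérn type II pattern*, with law $M_f$.

Using only the arrivals up to time one gives the ordinary Matérn type II thinning of a Poisson pattern with intensity $f$, with law $M_f^1$. The saturated pattern is its high-intensity limit.

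We assume that $f$ and $g$ are positive, measurable and *locally comparable*:
$$f(x)\le K_0f(y),\qquad g(x)\le K_0g(y)\qquad\text{for }|x-y|\le1.\tag{4.1}$$
This allows discontinuities and exponential growth or decay. Put $\theta=\log(g/f)$ and
$$\mathcal E=\iint_{|x-y|\le1}(\theta(x)-\theta(y))^2\,dx\,dy.$$

**Theorem 4.3.** *Let $d\ge2$ and assume (4.1). There are $c,C,\varepsilon>0$, depending only on $d$ and $K_0$, with the following properties.*

*(a) For $0<\alpha\le1$ we have $R_\alpha(M_f\|M_g)\ge c\alpha\,\mathcal E$. Moreover,*
$$c\min(1,\mathcal E)\le H^2(M_f,M_g)\le C\min(1,\mathcal E).$$

*(b) If $|\theta(x)-\theta(y)|\le\varepsilon$ for $|x-y|\le1$, then $\mathrm{KL}(M_f\|M_g)\le C\mathcal E$.*

*(c) The laws $M_f$ and $M_g$ are equivalent if $\mathcal E<\infty$, and singular otherwise.*

*(d) If $\min(f(x),g(x))/\log|x|\to\infty$ as $|x|\to\infty$, then (c) also holds for $M^1_f$ and $M^1_g$.*

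*Proof.* Section 5.5. ∎

For example, let $f=1$ and $\theta(x)=(1+|x|)^{-a}$ with $a>0$. The Poisson laws are equivalent exactly when $a>d/2$. The saturated Matérn laws are equivalent exactly when $a>d/2-1$. In the plane, even the unbounded intensity $g(x)=\log(e+|x|)$ gives a law equivalent to the homogeneous one.

**Remark 4.4.** The dead leaves field assigns to each $y$ the location of the first arrival within distance $1/2$ of $y$. Its intact leaves are centred at the saturated Matérn points. The field is in turn a function of the record used in Section 5.5. Hence (a)–(c) hold for this field as well.

## 5 Proofs

### 5.1 Proof of Theorem 3.1(a)

Fix finitely many windows and $0<\alpha<1$. The first location $Y_i$ in $L_i$ has law $\lambda_i$. The restrictions of $\Pi$ to the atoms of the partition generated by these windows are independent, and each is used by at most $\Delta$ of the $Y_i$.

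Let $h_i$ be bounded above and away from zero, and put $F=\prod_ih_i(Y_i)^{1/\Delta}$. If $p,q$ are densities of $Q_\lambda,Q_\mu$, the Hölder and Finner inequalities give
$$\int p^\alpha q^{1-\alpha}\le(E_\lambda F^{1-\alpha})^\alpha(E_\mu F^{-\alpha})^{1-\alpha}\le\prod_i\Big[\Big(\int h_i^{1-\alpha}d\lambda_i\Big)^\alpha\Big(\int h_i^{-\alpha}d\mu_i\Big)^{1-\alpha}\Big]^{1/\Delta}.$$
Take $h_i$ to be the ratio of the densities of $\mu_i$ and $\lambda_i$, truncated to $[1/n,n]$. Let $n\to\infty$ by dominated convergence, and then exhaust the windows. The case $\alpha=1$ follows by letting $\alpha\uparrow1$. ∎

### 5.2 The entropy bound

The *linked record* consists of the record together with the information of which entries of different lists are the same arrival. Denote its law by $\hat Q_\lambda$.

**Proposition 5.1.** *Assume (2.2) and (2.3), and put $\kappa=K(\Delta+2)$ and $\beta=288\Delta\kappa$. Suppose that $d\mu=e^\theta d\lambda$, with $|\theta(x)-\theta(y)|\le1/\beta$ whenever $x,y$ share a window. Then*
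$$\mathrm{KL}(\hat Q_\lambda\|\hat Q_\mu)\le3168\,\kappa^2\beta\,V,\qquad V=\sum_i\operatorname{Var}_{\lambda_i}(\theta).$$

*Proof.* By convergence along increasing sigma-algebras, we may assume that there are finitely many windows. Then $\lambda$ is finite and $\theta$ is bounded. All expectations below are under $\lambda$.

**(i) The law of the hidden times.** Number the listed arrivals $(x_k,t_k)$ by their first appearance in the concatenated lists. Write $l\to k$ if there is a window $i$ such that $x_k\in B_i$, $l\in L_i$, and either $k\notin L_i$ or $l$ precedes $k$ in $L_i$. This relation is determined by the linked record. The times compatible with that record form the set
$$\mathcal K=\{t:\ t_k>0\text{ for all }k,\text{ and }t_l<t_k\text{ whenever }l\to k\}.$$

Let $\tau(y)=\max_{i:\,y\in B_i}\sigma_i$. Given arrivals with compatible locations and times are exactly the listed ones if and only if there is no other arrival in $\{(y,t):t\le\tau(y)\}$. By the Mecke formula, the joint law of the linked record and its times is therefore
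$$1_{\mathcal K}(t)\exp\Big(-\int\tau\,d\lambda\Big)\prod_k\lambda(dx_k)\,dt_k\tag{5.1}$$
on each possible arrangement of the lists.

**(ii) Changing the clocks.** Put
$$u_k=t_k^\beta,\qquad D_k=u_k-\max_{l\to k}u_l,$$
where an empty maximum is zero. On $\mathcal K$, the variables $D_k$ range freely over $(0,\infty)$. Hence the recursion
$$u_k'=\max_{l\to k}u_l'+e^{-\beta\theta(x_k)}D_k,\qquad t_k'=(u_k')^{1/\beta},\tag{5.2}$$
defines a bijection of $\mathcal K$.

This map is triangular in any ordering that extends $\to$. With $Z_k=e^{\beta\theta(x_k)}u_k'/u_k$, its diagonal derivatives are
$$\partial t_k'/\partial t_k=e^{-\theta(x_k)}Z_k^{1/\beta-1}.$$
Pull back the $\mu$-version of (5.1) through this bijection. This does not change its marginal $\hat Q_\mu$. Writing $\tau'$ for $\tau$ computed from $t'$, data processing gives
$$\mathrm{KL}(\hat Q_\lambda\|\hat Q_\mu)\le E\Big[\int(e^\theta\tau'-\tau)\,d\lambda+\Big(1-\frac1\beta\Big)\sum_k\log Z_k\Big].\tag{5.3}$$

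**(iii) Cancelling the first-order term.** Consider the arrivals $l$ with $t_l<t$ that are listed in a window containing $y$. Let $m_y(t)$ and $m_y'(t)$ be the maxima of $u_l$ and $u_l'$ over these arrivals, and define
$$z_y(t)=\frac{e^{\beta\theta(y)}m_y'(t)-m_y(t)}{t^\beta},\qquad\gamma_y(t)=1-\frac{m_y(t)}{t^\beta}.$$
Both depend only on arrivals strictly before $t$. They are bounded because $\theta$ is bounded. From (5.2),
$$Z_k=1+z_{x_k}(t_k),\qquad e^{\theta(y)}\tau'(y)=\tau(y)\big(1+z_y(\tau(y)+)\big)^{1/\beta}.$$

Insert these identities in (5.3). Use $(1+z)^{1/\beta}\le1+z/\beta$ and $\log(1+z)\le z$, and apply the Mecke formula to the sum. We get
$$\beta\,\mathrm{KL}(\hat Q_\lambda\|\hat Q_\mu)\le E\int\Big[\tau(y)z_y(\tau(y)+)+(\beta-1)\int_0^{\tau(y)}z_y(t)\,dt\Big]\lambda(dy).$$
The function $t\mapsto tz_y(t)$ vanishes near zero and has derivative $(1-\beta)z_y(t)$ between jumps. So the bracket equals the sum of its jumps.

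Write $x\sim_ty$ if $x$ and $y$ share a window that is open at time $t$. A jump can occur only at an arrival $(x,t)$ with $x\sim_ty$. Put
$$b=\beta(\theta(y)-\theta(x))\in[-1,1],\qquad\zeta=e^b(1+z_x)-1.$$
Such an arrival changes $z_y$ to $\max(\zeta,z_y-\gamma_y)$. The jump of $z_y$ is thus
$$J=(b+z_x-z_y)+(e^b-1-b)+(e^b-1)z_x+(z_y-\zeta-\gamma_y)_+.\tag{5.4}$$
The Mecke formula now gives $\beta\,\mathrm{KL}\le\mathfrak M[J]$, where
$$\mathfrak M[F]=E\int_0^\infty t\,dt\iint_{x\sim_ty}F\,\lambda(dx)\lambda(dy).$$

The measure $\mathfrak M$ is finite and symmetric in $x,y$. The first bracket in (5.4) is antisymmetric, so its integral is zero. Let $\xi=\max(|b|,|z_x|,|z_y|)$. Since $e^b-1-b\le b^2$, $|e^b-1|\le2|b|$ and $|z_y-\zeta|\le6\xi$, we obtain
$$\beta\,\mathrm{KL}(\hat Q_\lambda\|\hat Q_\mu)\le\mathfrak M\big[3\xi^2+6\xi\,1\{\gamma_y<6\xi\}\big].\tag{5.5}$$

**(iv) Bounding the clock error.** A *chain* of length $n\ge1$ from $(x_0,t_0)$ consists of distinct windows $i_1,\dots,i_n$ and arrivals $(x_j,t_j)$, $1\le j\le n$, such that

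- $t_0>t_1>\dots>t_n$;
- $x_{j-1}\in B_{i_j}$, and $(x_j,t_j)$ is listed in window $i_j$.

Put $b_j=\beta(\theta(x_{j-1})-\theta(x_j))$. The *weight* of the chain is $hr$, where
$$h=2\cdot6^n|b_n|,\qquad r=(t_n/t_0)^{\beta/2}.$$
We claim that $|z_y(t)|$ is at most the largest weight $w$ of a chain from $(y,t)$, with $w=0$ if there is none.

Expanding the recursions, $m_y(t)$ is the maximum of $\sum_jD_{l_j}$ over sequences $l_1\leftarrow l_2\leftarrow\cdots$ in which $l_1$ is listed before time $t$ in a window containing $y$. Likewise, $m_y'(t)$ is the maximum of $\sum_je^{-\beta\theta(x_{l_j})}D_{l_j}$ over the same sequences. Hence
$$|z_y(t)|\le t^{-\beta}\max\sum_jD_{l_j}\big|e^{\beta(\theta(y)-\theta(x_{l_j}))}-1\big|.\tag{5.6}$$

Every arrival $l$ in such a sequence is the endpoint of a chain from $(y,t)$: if a window is used twice, the steps between the two uses can be skipped. The initial segments of this chain are also chains. Therefore
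$$\big|e^{\beta(\theta(y)-\theta(x_l))}-1\big|\le\sum_{j}e^j|b_j|\le\frac w2\Big(\frac t{t_l}\Big)^{\beta/2}\sum_{j\ge1}\Big(\frac e6\Big)^j\le\frac{w\,t^{\beta/2}}{2\sqrt{u_l}}.$$
Also $D_{l_j}\le u_{l_j}-u_{l_{j+1}}$, where $u$ is taken to be zero after the last term. Telescoping gives $\sum_jD_{l_j}/\sqrt{u_{l_j}}\le2t^{\beta/2}$. Substituting in (5.6) proves the claim.

In (5.5) we use chains from either of the points $x,y$, with $t_0=t$. Call the chosen point $x_0$ and the other one $x_{-1}$. We also allow length zero, with $h=2|b|$ and $r=1$. Then $\xi$ is at most the largest chain weight.

Let $G(\delta)$ be the event that some arrival listed in a window containing $y$ has its time in $[te^{-\delta},t)$. If $6h<1/2$, then $\gamma_y<6h$ implies $G(12h/\beta)$. If $6h\ge1/2$, then $6h\le72h^2$. The integrand in (5.5) is increasing in $\xi$, and $r\le1$. It is therefore at most
$$\sum_{\text{chains}}r\,\big(75h^2+6h\,1_{G(12h/\beta)}\big).\tag{5.7}$$

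**(v) Summing over chains.** Fix $n\ge0$ and the choice of starting point. We show that, for measurable $\psi\ge0$,
$$\mathfrak M\Big[\sum_{\text{chains of length }n}r\,\psi(x_{n-1},x_n)\Big]\le72^{-n}\kappa^2\sum_i\iint\psi\,d\lambda_i\,d\lambda_i.\tag{5.8}$$

Bound $1\{x\sim_ty\}$ by a sum over open windows $i_0$ containing both points, and apply the Mecke formula to the arrivals of the chain. Adding arrivals can only make windows close earlier. So it suffices to require that the sets $A_{i_j}\times(0,t_j)$, $0\le j\le n$, contain no point of $\Pi$.

The windows $i_1,\dots,i_n$ are distinct, so these sets cover each point at most $\Delta+1$ times. By (2.3), they are all empty with probability at most
$$\prod_{j=0}^ne^{-t_j\lambda(B_{i_j})/\kappa}.\tag{5.9}$$
By the choice of $\kappa$, the corresponding product bound remains valid if one more window is included.

Now drop the distinctness condition and put $s_j=\log t_j$. Then
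$$r\,t_0\prod_{j=0}^ndt_j=t_n\prod_{j=0}^{n-1}e^{-(\beta/2-1)(s_j-s_{j+1})}\prod_{j=0}^nt_j\,ds_j.$$
For $j=0,\dots,n-1$ in turn, do the following.

1. Integrate $x_{j-1}$ over $B_{i_j}$. This gives $t_j\lambda(B_{i_j})e^{-t_j\lambda(B_{i_j})/\kappa}\le\kappa$.
2. Sum over the at most $\Delta$ windows $i_j$ containing $x_j$.
3. Integrate $s_j$ over $(s_{j+1},\infty)$. This gives at most $4/\beta$.

Each round contributes a factor $4\Delta\kappa/\beta=1/72$. What remains is
$$\sum_i\int_0^\infty te^{-t\lambda(B_i)/\kappa}\,dt\iint_{B_i^2}\psi\,d\lambda\,d\lambda=\kappa^2\sum_i\iint\psi\,d\lambda_i\,d\lambda_i.$$
This proves (5.8).

Next insert the indicator of $G(\delta)$, where $\delta$ may depend on $(x_{n-1},x_n)$. There are two cases for the arrival that witnesses this event.

- It belongs to the chain. Then $s_0-s_1\le\delta$, and the first factor $4/\beta$ is replaced by $\delta$.
- It does not belong to the chain. Include it in the Mecke formula, and include its window in (5.9). Summing over this window and integrating the arrival first gives an extra factor of at most $\Delta\kappa\delta$.

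Thus (5.8) holds with the indicator on the left and with $\psi$ multiplied by $(\beta/4+\Delta\kappa)\delta\le\beta\delta/3$ on the right. For $\delta=12h/\beta$, this factor is at most $4h$.

Consequently (5.7) is controlled by the right side of (5.8) with $\psi=99h^2$. Since $\iint b^2\,d\lambda_i\,d\lambda_i=2\beta^2\operatorname{Var}_{\lambda_i}(\theta)$, summing over $n$ and the two starting points gives
$$\beta\,\mathrm{KL}(\hat Q_\lambda\|\hat Q_\mu)\le2\sum_{n\ge0}99\cdot4\cdot36^n\cdot72^{-n}\kappa^2\cdot2\beta^2V=3168\,\kappa^2\beta^2V.\qquad∎$$

### 5.3 Proof of Theorem 3.1(b) and (c)

The lower bounds follow from (a) and (2.1).

We use the inequality $\ell^2\le7(e^{\ell/2}-1)^2$ for $|\ell|\le1$. In (c), apply it to $\ell=\log(d\mu_i/d\lambda_i)$, which differs from $\theta$ by a constant on $B_i$. It gives $\operatorname{Var}_{\lambda_i}(\theta)\le14H^2(\lambda_i,\mu_i)$. Proposition 5.1 then proves the upper bound in (c).

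For (b), we trim the windows. Fix densities $f,g$ of $\lambda,\mu$ with respect to $\lambda+\mu$. Put
$$p_i=f/\lambda(B_i),\qquad q_i=g/\mu(B_i),\qquad H_i=H(\lambda_i,\mu_i).$$
Let $\beta$ be the constant of Proposition 5.1 for the parameters $(\Delta,2K)$, and define
$$B_i'=\{x\in B_i:\ f(x)g(x)>0,\ |\log(q_i(x)/p_i(x))|\le1/(2\beta)\},\qquad A_i'=A_i\cap B_i'.$$
On $B_i\setminus B_i'$, the sum $p_i+q_i$ is at most a constant times $(\sqrt{p_i}-\sqrt{q_i})^2$. So, for some $C_1=C_1(\Delta,K)$,
$$\lambda_i(B_i\setminus B_i')+\mu_i(B_i\setminus B_i')\le C_1H_i^2.$$

Call $i$ *good* if $C_1H_i^2\le1/(2K)$. The *trimmed race* has windows $B_i'$ and targets $A_i'$ for the good $i$, and no deadline. It satisfies the assumptions of Proposition 5.1 with $2K$ in place of $K$ and $\theta=\log(g/f)$. The variance of $\theta$ under $\lambda(\cdot\mid B_i')$ is at most $28H_i^2$. The laws of its linked record therefore satisfy
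$$\mathrm{KL}(\hat Q_\lambda'\|\hat Q_\mu')\le C\mathcal H.\tag{5.10}$$

For good $i$, the original and trimmed lists agree unless $B_i\setminus B_i'$ is hit before $A_i'$. Under either intensity,
$$P(\text{the two lists of window }i\text{ differ})\le2KC_1H_i^2.\tag{5.11}$$
If every window is good, (b) follows from (5.10), (5.11) and the triangle inequality for $H$. Otherwise $\mathcal H>1/(2KC_1)$, and (b) follows from $H^2\le1$. ∎

### 5.4 Proof of Theorem 3.2

**Lemma 5.2.** *Consider a race satisfying (2.2) and (2.3). Almost surely, for all $0<a<b<\infty$, there is no infinite sequence of distinct windows $i_j$ with $\sigma_{i_j}\ge a$ and arrivals $(x_j,t_j)\in(B_{i_j}\cap B_{i_{j+1}})\times(a,b)$ with strictly monotone times.*

*Proof.* Fix rational $a,b$ and the first window. The event that $\sigma_{i_1},\dots,\sigma_{i_n}\ge a$ is independent of the arrivals after time $a$. Its probability is at most $\prod_j\exp(-a\lambda(B_{i_j})/(K\Delta))$.

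Integrate $x_n$ over $B_{i_n}$, sum over the windows $i_n$ containing $x_{n-1}$, and continue backwards. The expected number of initial segments of length $n$ is at most $2(K\Delta^2(b-a)/a)^n/n!$, which tends to zero. ∎

*Proof of Theorem 3.2.* Suppose that $\mathcal H=\infty$. By Theorem 3.1(b), the records without a deadline remain singular after any finite set of windows is discarded. The probability that the deadline affects a remaining window is bounded by a tail of (3.1). Hence the laws with a deadline are singular too.

The first entry of list $i$ lies in a set $A$ with probability $\lambda_i(A)(1-e^{-t_*\lambda(B_i)})$. So $Q^{t_*}_\lambda\ll Q^{t_*}_\mu$ also requires $\lambda\ll\mu$.

Now assume $\lambda\ll\mu$ and $\mathcal H<\infty$, and let $N$ be a $Q_\mu^{t_*}$-null set. We show that it is $Q^{t_*}_\lambda$-null.

**(i) Reduction to finitely many lists.** Let $W$ be the linked record of the trimmed race. By (5.10), $\hat Q'_\lambda\ll\hat Q'_\mu$.

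Call an original window *exceptional* if it is not good, or if its list of arrivals differs from its trimmed list. By (3.1), (5.11) and the Borel–Cantelli lemma, there are almost surely finitely many exceptional windows under either intensity.

The original record is therefore determined by three objects:

- the linked record $W$;
- the locations $x\in S^n$ of the listed arrivals that do not appear in $W$, which we call *new points*;
- a description $\pi$ that names the exceptional windows and identifies each entry of their lists with a new point or with an entry of $W$.

There are countably many descriptions. Fix one.

For a value $w$ of $W$ and $x\in S^n$, the description prescribes lists for all original and trimmed windows. These lists define order constraints $l\to k$ as in Section 5.2(i).

If $t_*<\infty$, add a vertex $\star$ with time $t_*$. Require $k\to\star$ for every entry $k$ of an original list. If an original list does not reach its target, require $\star\to k$ for each point $k$ that lies in its window but is not listed there.

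Call $(w,x)$ *admissible* if the prescribed lists exist, their entries lie in the required windows and targets, and the constraints have no directed cycle. This is a measurable condition. Let $N_\pi$ be the set of admissible pairs whose original record belongs to $N$.

Deleting new points does not change $W$. By the Mecke formula, if $N_\pi$ is null for $\hat Q_\lambda'\otimes\lambda^n$, then under $\lambda$ the event that the description is $\pi$ and the record lies in $N$ has probability zero. It therefore suffices to prove
$$(\hat Q_\mu'\otimes\mu^n)(N_\pi)=0.\tag{5.12}$$

**(ii) Finite modifications avoid $N$.** Sample $\Pi$ under $\mu$. By the Mecke formula, adding any fixed number of points, at almost every choice of locations and times, almost surely gives a record outside $N$.

A second application of the formula gives the following property for almost every $\Pi$ and $\mu^n$-almost every $x$. Delete any finite set of arrivals, give new times to any other finite set, and insert points at $x_1,\dots,x_n$. Then, for Lebesgue-almost every choice of the new times, the resulting record lies outside $N$.

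Fix such a pair $(\Pi,x)$. We may assume that $\Pi$ has finitely many exceptional windows and satisfies Lemma 5.2 for the original and trimmed windows together. Suppose that $(W(\Pi),x)$ is admissible. We will realise its prescribed lists by a finite modification, for a nonempty open set of new times. Its record then cannot lie in $N$, which proves (5.12).

**(iii) Realising the prescribed lists.** Keep the present times of the points of $W$, and provisionally give the new points time one. Let $F$ be the finite set of windows that are exceptional for $\pi$ or for $\Pi$. Let $V_0$ be the set of entries of their prescribed lists.

Every constraint holds already in the record of $\Pi$ unless it starts in $V_0\cup\{\star\}$ or ends at a new point. Each window has finitely many arrivals before any given time. So only finitely many constraints are violated. Add their endpoints, other than $\star$, to $V_0$.

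Choose $0<a<b$ so that $(a,b)$ contains the times of $V_0$, and also $t_*$ if it is finite. Let $V_1\supset V_0$ consist of the points with times in $(a,b)$ that are joined to $V_0$, in either direction, by a directed path of satisfied constraints avoiding $\star$.

The set $V_1$ is finite. Otherwise König's lemma gives an infinite path with strictly monotone times in $(a,b)$, which eventually uses only constraints of the record of $\Pi$. Each window is used finitely often along it. Erasing repeated windows then contradicts Lemma 5.2.

Fix the times of all vertices outside $V_1$. Consider a directed path from a fixed vertex $v$ to a fixed vertex $v'$ whose interior lies in $V_1$. We claim that $t_v<t_{v'}$. This is clear if the path has no violated constraint. Otherwise the definition of $V_1$ gives
$$v=\star\ \text{ or }\ t_v\le a,\qquad\text{and}\qquad v'=\star\ \text{ or }\ t_{v'}\ge b.$$
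Admissibility excludes $v=v'=\star$, so the claim follows.

For each $k\in V_1$, take the largest time of a fixed vertex from which $k$ can be reached through $V_1$, or zero if there is none. Give $k$ a slightly larger time, with the small increments increasing along an ordering that extends $\to$. By the claim, all constraints are satisfied. They remain satisfied on a bounded open neighbourhood of this choice.

Choose $b'>b$ exceeding all times in this neighbourhood. Delete the arrivals before $b'$ that do not belong to $W$ and lie in a window of $F$ or in a window containing a point of $V_1$. There are finitely many of them. All other windows keep their closing times. The modified configuration thus has exactly the prescribed lists. ∎

### 5.5 Proof of Theorem 4.3

Constants in this section depend only on $d$ and $K_0$. Put $\omega(h)=\|\theta(\cdot+h)-\theta\|_{L^2}$. This function is even and subadditive, and $\mathcal E=\int_{|h|\le1}\omega(h)^2\,dh$.

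**(i) Upper bounds and equivalence.** Partition $\mathbb R^d$ into congruent cubes $A_i$ of diameter $1/2$. Let $B_i$ consist of the points within distance one of $A_i$. Conditions (2.2) and (2.3) hold by (4.1).

Only the first arrival in $A_i$ can be retained. It is retained exactly when no earlier entry of $L_i$ lies within distance one of it. The Matérn pattern is thus a function of the record, with deadline one in the ordinary case.

By (4.1), $\lambda_i$ has bounded Lebesgue density and $\theta$ has bounded oscillation on $B_i$. Hence
$$H^2(\lambda_i,\mu_i)\le C\operatorname{Var}_{\lambda_i}(\theta)\le C\iint_{B_i^2}(\theta(x)-\theta(y))^2\,dx\,dy.$$
Summing over $i$ and using $\omega(h)\le3\omega(h/3)$ gives
$$\mathcal H\le C\int_{|h|\le3}\omega(h)^2\,dh\le C\mathcal E.$$
Theorem 3.1 now gives (b) and the upper bound in (a). Theorem 3.2 gives equivalence in (c) and (d), since the growth condition in (d) implies (3.1).

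**(ii) Recovering intensity ratios from three-point correlations.** Let $B(x)$ be the unit ball at $x$, and put $a_x=\lambda(B(x))$. By the Mecke formula, the factorial moment densities of $M_f$, at points with mutual distances greater than one, are
$$\rho_k(x_1,\dots,x_k)=\prod_jf(x_j)\int_{(0,\infty)^k}\exp\Big(-\int\max_j\{t_j1_{B(x_j)}\}\,d\lambda\Big)\,dt.$$
They vanish elsewhere. In particular, $\rho_1(x)=f(x)/a_x\ge c$. Bounding the maximum below by the average gives $\rho_k\le C$ for $k\le3$.

Write $G_k=\rho_k/\prod_j\rho_1(x_j)$. Splitting the integral according to the smaller time gives
$$G_2(x,y)=\frac{a_x+a_y}{\lambda(B(x)\cup B(y))}.$$

Let $\mathcal A=\{h:1.4<|h|<1.6\}$. Suppose that $x-y$ and $z-y$ belong to $\mathcal A$ and that $|x-z|>2$. Put $G=G_2(x,y)$ and $G'=G_2(z,y)$. Splitting according to the smallest of three times gives
$$G_3(x,y,z)=\frac{a_y+a_xG'+a_zG}{(a_x+a_y)/G+(a_y+a_z)/G'-a_y},$$
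where the denominator is the mass of the union of the three balls. Rearranging,
$$1-\frac{GG'}{G_3}=\frac{a_y(G-1)(G'-1)}{a_y+a_xG'+a_zG}.\tag{5.13}$$
The overlaps of the balls have volume bounded below, so $1+c\le G,G'\le2$. Thus (5.13) is bounded away from zero.

With $U(x)=a_x/(a_yG_2(x,y))$, equation (5.13) becomes
$$U(x)+U(z)=\frac1{GG'}\left(\frac{(G-1)(G'-1)}{1-GG'/G_3}-1\right).\tag{5.14}$$
Choose $x_1,x_2,x_3\in y+\mathcal A$ at mutual distances greater than two. Since $d\ge2$, for each $x_1$ the possible pairs $(x_2,x_3)$ have measure at least $c$; take directions about $120^\circ$ apart. The three equations (5.14) determine $U(x_1)$, and hence
$$\frac{f(x_1)}{f(y)}=\frac{\rho_1(x_1)}{\rho_1(y)}\,G_2(x_1,y)\,U(x_1).$$

This expresses $f(x_1)/f(y)$ as a fixed rational function of values of $\rho_1,\rho_2,\rho_3$ at these four points. All arguments are bounded and all denominators are bounded away from zero. The same formula holds for $g$.

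Put $\delta_k=\rho_k^g-\rho_k^f$. It follows that $(\theta(x_1)-\theta(y))^2$ is at most a constant times the sum of the corresponding values of $\delta_k^2$. Integrating over the four points gives
$$\int_{\mathcal A}\omega(h)^2\,dh\le C\sum_{k=1}^3\int_{\operatorname{diam}(x_1,\dots,x_k)\le4}\delta_k^2.$$
For $|h|\le1$, the set $\mathcal A\cap(\mathcal A-h)$ has volume at least $c$. Averaging $\omega(h)\le\omega(v)+\omega(v+h)$ over this set shows that
$$\mathcal E\le C\sum_{k=1}^3\int_{\operatorname{diam}(x_1,\dots,x_k)\le4}\delta_k^2.\tag{5.15}$$

**(iii) Lower bounds and singularity.** For $z\in\mathbb Z^d$, let $\Lambda_z=5z+[0,10)^d$. Let $H_z$ be the Hellinger distance between the restrictions of $M_f$ and $M_g$ to $\Lambda_z$.

Fix $k\le3$ and put $I=\int_{\Lambda_z^k}\delta_k^2$. Let $X$ be the sum of $\delta_k$ over ordered $k$-tuples of distinct retained points in $\Lambda_z$. Then $E_gX-E_fX=I$.

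The number of retained points in $\Lambda_z$ is bounded, and $\rho_k\le C$. So $E_fX^2+E_gX^2\le CI$. By the Cauchy–Schwarz inequality,
$$I^2\le4H_z^2\,(E_fX^2+E_gX^2)\le CH_z^2I.$$
Every set of diameter at most four lies in some $\Lambda_z$. Thus (5.15) gives $\mathcal E\le C\sum_zH_z^2$.

The restrictions of the pattern to the boxes with $z$ in one coset of $3\mathbb Z^d$ are independent. Additivity and (2.1) therefore give
$$R_{1/2}(M_f\|M_g)\ge2\cdot3^{-d}\sum_zH_z^2\ge c\,\mathcal E.$$
This proves the lower bounds in (a) and singularity in (c).

Finally, if $\mathcal E=\infty$, the same argument shows that the saturated laws are singular outside every bounded set. Under the condition in (d), the ordinary and saturated patterns agree outside a large ball with probability tending to one, by (3.1). This proves singularity in (d). ∎

## 6 Conclusions

For Poisson races with bounded overlap, the marginal laws of the first arrivals decide absolute continuity and determine the Hellinger distance up to constants. For saturated Matérn type II patterns with locally comparable intensities in dimension at least two, this replaces the Hellinger criterion for Poisson patterns by a Dirichlet energy criterion.

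Several questions are not settled here. The factor $\Delta^4$ in Theorem 3.1(c) has not been optimised. The Matérn upper bounds also hold in dimension one, but our lower bound uses a planar configuration. Ordinary Matérn type II patterns whose intensities are bounded or grow only logarithmically are not covered, because the deadline then remains visible and may reveal the absolute size of the intensity.

## References

[1] M. Brown. Discrimination of Poisson processes. *Ann. Math. Statist.* 42, 1971.

[2] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

[3] M. L. Huber and R. L. Wolpert. Likelihood-based inference for Matérn type-III repulsive point processes. *Adv. Appl. Probab.* 41, 2009.

[4] S. Kakutani. On equivalence of infinite product measures. *Ann. of Math.* 49, 1948.

[5] L. Lamport. Time, clocks, and the ordering of events in a distributed system. *Comm. ACM* 21, 1978.

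[6] G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2018.

[7] L. Leskelä. Information divergences and likelihood ratios of Poisson processes and point patterns. arXiv:2404.00294, 2024.

[8] C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inform. Theory* 67, 2021.

[9] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* 64, 2018.

[10] R. D. Luce. *Individual Choice Behavior.* Wiley, 1959.

[11] R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[12] C. J. Maddison. A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics*, MIT Press, 2016.

[13] B. Matérn. *Spatial Variation*, 2nd edition. Springer, 1986.

[14] G. Matheron. Schéma booléen séquentiel de partition aléatoire. Centre de Morphologie Mathématique, Fontainebleau, 1968.

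[15] N. D. Mermin and H. Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Phys. Rev. Lett.* 17, 1966.

[16] P. Miłoś and R. Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. *Comm. Math. Phys.* 340, 2015.

[17] T. V. Nguyen and F. Baccelli. On the generating functionals of a class of random packing point processes. arXiv:1311.4967, 2013.

[18] V. Rao, R. P. Adams and D. B. Dunson. Bayesian inference for Matérn repulsive processes. arXiv:1308.1136, 2013.

[19] T. Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. *Comm. Math. Phys.* 274, 2007.

[20] Y. Takahashi. Absolute continuity of Poisson random fields. *Publ. RIMS Kyoto Univ.* 26, 1990.

[21] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory* 60, 2014.
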